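# A Short Proof of the Exponential Succinctness of Edge-Conditioned Event Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof that edge-conditioned event models can be exponentially more succinct than standard event models. Belardinelli, Bolander and Watzl showed that revealing one atom to $n$ possibly inattentive agents is described by an edge-conditioned event model of size $O(n)$, while every equivalent standard event model has at least $2^n$ events. Their proof compares updates across $2^n$ Kripke models. Ours updates a single model, in which nobody knows anything, and counts the resulting belief patterns. It never inspects a precondition, so the bound holds for preconditions in any language, and already over S5 models. We also derive the equal expressivity of the two formalisms from one splitting lemma. Finally, under the convention that exactly one actual event must be executable, we find the least number of standard events needed to reveal a conjunction of literals. For one atom and $n\geq 1$ agents, it is $2^n+1$.

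## 1 Introduction

When a fact is revealed to a group, some members may be paying attention and others not. A standard event model of dynamic epistemic logic (DEL) [Baltag et al., 1998] describes this by listing the possible sets of attentive agents, with an event for each [Bolander et al., 2016; Belardinelli and Bolander, 2023]. Edge-conditioned event models avoid the list by letting each agent's edges test her attention. They were introduced with source conditions by Bolander [2018], and extended with target conditions by Belardinelli, Bolander and Watzl [2025], henceforth BBW. The central technical result of BBW, their Theorem 6, says that no standard event model can avoid the exponential cost.

Gaps of this kind have a history. Kooi and Renne [2011a] proved one for arrow updates. Charrier and Schwarzentruber [2017] proved one for their succinct event models, using attention-based announcements, and Belardinelli and Bolander [2023] build on both results. The gap for such announcements is also discussed by van Ditmarsch et al. [2020]. These results concern other updates, and the only proof of BBW's theorem that we know is their own.

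That proof builds a two-world Kripke model for each set of agents. It translates a property of each updated model into a property of the edges of the event model. It then argues that the preconditions involved behave alike in all the test models, so that the conclusions can be compared.

We remove the family of models, the translation and the argument about preconditions. If all agents start out completely ignorant, then their beliefs after a standard update depend only on the event that occurred. After an attention-based revelation, however, any of the $2^n$ sets of agents can be the set of those who believe the revealed atom. So there must be $2^n$ events.

The idea of observing which agents still consider the atom possibly false is BBW's. The model of total ignorance is a stock example in epistemic logic, and testing equivalence of event models on one canonical model goes back to van Eijck et al. [2012]. We know the earlier lower bounds mainly through later accounts, and claim no priority over them for the general idea of counting in one model.

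Our contributions are the following:

1. *We prove the succinctness theorem by a single count* (Theorem 1). The proof uses only the definitions and the bisimulation invariance of the formulas $B_ap$.
2. *We prove equal expressivity from a single lemma* (Theorem 2). The lemma also gives the equivalence of the standard and edge-conditioned models for propositional attention.
3. *We make the lower bound exact* for every conjunction of literals, under BBW's definition of applicability (Theorem 3).

Theorem 1 is proved in full in Section 4, independently of the other two. For those, the main text gives sketches and the appendix gives complete proofs.

## 2 DEL and Propositional Attention

We use the framework of BBW. Fix a finite set $Ag$ of $n\geq1$ agents and a finite set $P$ of propositional atoms. For $a\in Ag$ and $p\in P$, the *attention atom* $A_ap$ says that $a$ attends to whether $p$. Let $At$ consist of $P$ and the attention atoms. Epistemic formulas are built from $\top$ and $At$ using $\neg$, $\wedge$ and the belief modalities $B_a$.

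**DEL.** A *Kripke model* $\mathcal M=(W,R,V)$ has a finite nonempty set $W$ of worlds, a relation $R_a\subseteq W^2$ for each agent, and a valuation $V:W\to\mathcal P(At)$. The formula $B_a\varphi$ holds at a world iff $\varphi$ holds at all its $a$-successors. Bisimulation is defined as usual, and bisimilar worlds satisfy the same epistemic formulas [Blackburn et al., 2001].

**Definition 1** (Standard event model and update). A *standard event model* $\mathcal E=(E,Q,pre)$ has a finite nonempty set $E$ of events, a relation $Q_a\subseteq E^2$ for each agent, and a formula $pre(e)$ for each event. We call $e$ *executable* at $w$ if $(\mathcal M,w)\vDash pre(e)$. The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(w,e)$ with $e$ executable at $w$. The valuation of $(w,e)$ is $V(w)$, and $(v,f)$ is an $a$-successor of $(w,e)$ iff $(w,v)\in R_a$ and $(e,f)\in Q_a$.

A *multi-pointed* event model also has a set $E_d\subseteq E$ of *actual events*, and is *pointed* if there is just one. It is *applicable* at $w$ if exactly one $e\in E_d$ is executable there. The update of $(\mathcal M,w)$ is then $(\mathcal M\otimes\mathcal E,(w,e))$.

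**Propositional attention.** Let $\varphi=\bigwedge_{p\in K}\ell(p)$, where $K\subseteq P$ and each $\ell(p)$ is $p$ or $\neg p$. Empty conjunctions are $\top$. For $T\subseteq S\subseteq K$, put
$$\ell(S)=\bigwedge_{p\in S}\ell(p),\qquad \alpha_a(S,T)=\bigwedge_{p\in T}A_ap\ \wedge\bigwedge_{p\in S\setminus T}\neg A_ap .$$
Thus $\alpha_a(S,T)$ says that $T$ is the part of $S$ to which $a$ attends.

**Definition 2** (The model $\mathcal F(\varphi)$ [Belardinelli and Bolander, 2023]). The events of $\mathcal F(\varphi)$ are the pairs $(S,X)$, where $S\subseteq K$ and $X=(X_a)_{a\in Ag}$ is a tuple of subsets of $S$. The precondition of $(S,X)$ is $\ell(S)\wedge\bigwedge_a\alpha_a(S,X_a)$. There is an $a$-edge from $(S,X)$ to $(T,Y)$ iff $T=Y_a=X_a$. The actual events are those with $S=K$.

The original definition specifies the edges by two principles. Attentiveness says $X_a\subseteq Y_a$, and Inertia says $T\subseteq X_a$. Since $Y_a\subseteq T$, together they give our condition.

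## 3 Edge-Conditioned Event Models

**Definition 3** (Edge-conditioned event model and update). An *edge-conditioned event model* $\mathcal C=(E,Q,pre)$ is like a standard one, except that $Q_a$ is a finite set of *conditioned edges* $(e{:}\chi,f{:}\psi)$. We call the formula $\chi$ a *condition at $e$*, and $\psi$ a *condition at $f$*. The worlds and valuation of $\mathcal M\otimes\mathcal C$ are as in Definition 1. The world $(v,f)$ is an $a$-successor of $(w,e)$ iff $(w,v)\in R_a$ and some $(e{:}\chi,f{:}\psi)\in Q_a$ has $(\mathcal M,w)\vDash\chi$ and $(\mathcal M,v)\vDash\psi$. Pointed models and applicability are as before.

The language $\mathcal L_{\rm DEL}$ adds formulas $[\mathcal E]\psi$ to epistemic logic, for pointed or multi-pointed standard $\mathcal E$. The language $\mathcal L_{\rm ECM}$ instead adds $[\mathcal C]\psi$, for pointed edge-conditioned $\mathcal C$. These formulas say that $\psi$ holds after the update, provided the update is applicable. They may themselves occur in preconditions and edge conditions.

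The *size* of an event model is its number of events and edges, plus the lengths of its preconditions and edge conditions. A nested event model contributes its size to the length of a formula.

**Definition 4** (The model $\mathcal H(\varphi)$ [BBW]). The events of $\mathcal H(\varphi)$ are the sets $S\subseteq K$, with $pre(S)=\ell(S)$, and the actual event is $K$. The set $Q_a$ consists of the edges
$$\bigl(S{:}\,\alpha_a(S,T),\ T{:}\,\alpha_a(T,T)\bigr)\qquad\text{for }T\subseteq S\subseteq K.$$

The succinctness theorem needs only the case $\varphi=p$. Naming events by their preconditions, $\mathcal H(p)$ has the actual event $p$, one further event $\top$, and three edges for each agent $a$:
$$(p{:}A_ap,\ p{:}A_ap),\qquad (p{:}\neg A_ap,\ \top{:}\top),\qquad(\top{:}\top,\ \top{:}\top).\tag{1}$$

**Definition 5** (Update equivalence). Two pointed or multi-pointed event models, of either kind, are *update equivalent* if they are applicable in the same pointed Kripke models and give bisimilar pointed updates in each of them.

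This is the version of the definition that BBW give in their appendix and use to prove their Theorem 6.

## 4 Exponential Succinctness

Let $\mathcal U$ be the *model of total ignorance*. Its worlds are all subsets of $At$, its valuation is $V(w)=w$, and every agent relates every world to every world.

**Theorem 1** (Exponential succinctness; BBW, Theorem 6). *Let $p\in P$ and $n=|Ag|$.*

1. *The size of $\mathcal H(p)$ is $O(n)$.*
2. *Every pointed or multi-pointed standard event model update equivalent to $\mathcal H(p)$ has at least $2^n$ events.*

*Proof.* By (1), $\mathcal H(p)$ has two events and $3n$ edges, and all its formulas have bounded length. This gives item 1.

For item 2, let $\mathcal E=(E,Q,pre)$ be such a standard event model. For a world $x$ of an updated model, put $bel(x)=\{a\in Ag: x\vDash B_ap\}$.

*On $\mathcal U\otimes\mathcal E$, the function $bel$ takes at most $|E|$ values.* The relations of $\mathcal U$ are total, so the $a$-successors of $(w,e)$ are all the worlds $(v,f)$ with $(e,f)\in Q_a$. This set does not depend on $w$, so neither does $bel(w,e)$.

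*On the worlds $(w,p)$ of $\mathcal U\otimes\mathcal H(p)$, it takes $2^n$ values.* If $A_ap\in w$, then by (1) every $a$-successor of $(w,p)$ has the form $(v,p)$, and so satisfies $p$. If $A_ap\notin w$, then $(\emptyset,\top)$ is an $a$-successor of $(w,p)$, and it falsifies $p$. Hence $bel(w,p)=\{a:A_ap\in w\}$, which ranges over all subsets of $Ag$.

By update equivalence, each $(w,p)$ is bisimilar to a world of $\mathcal U\otimes\mathcal E$, and bisimilar worlds have the same value of $bel$. Therefore $|E|\geq2^n$. ∎

The proof uses equivalence only on $\mathcal U$, whose relations are equivalence relations. It also makes no use of the form of the preconditions of $\mathcal E$. So it gives more than was stated.

**Corollary 1.** *Item 2 holds when equivalence is required only on a class of Kripke models containing $\mathcal U$, such as the S5 models. It also holds when the preconditions of $\mathcal E$ come from any language interpreted at pointed Kripke models.*

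The next example shows that the earlier proof really depends on its argument about preconditions, which ours does not need.

**Example 1.** For each $G\subseteq Ag$, BBW use a model $\mathcal M_G$ with worlds $w_1,w_2$, where
$$R_a=\{(w_1,w_2)\}\text{ for all }a,\qquad V(w_1)=\{p\}\cup\{A_ap:a\in G\},\qquad V(w_2)=\emptyset.$$
After updating with $\mathcal H(p)$, the actual world has no $a$-successor if $a\in G$. Otherwise its only $a$-successor is a copy of $w_2$.

Now allow preconditions to use the global modality "somewhere". Take an actual event $e$ with precondition $p$. For each agent $a$, add an event $f_a$ with precondition "somewhere $p\wedge\neg A_ap$", and an $a$-edge from $e$ to $f_a$. In the update of $\mathcal M_G$, the world $(w_1,e)$ has the $a$-successor $(w_2,f_a)$ exactly when $a\notin G$, and it has no other $a$-successor. So these $n+1$ events match $\mathcal H(p)$ on every $(\mathcal M_G,w_1)$.

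BBW's language has no global modality, so their proof is unaffected. But their test models cannot give the bound for this richer language, whereas $\mathcal U$ does.

## 5 Expressivity and Exact Size

BBW also show that the gain in succinctness comes with no change in expressivity (their Theorems 3–5). We obtain this from the following construction. It is a variant of those of Kooi and Renne [2011b] and BBW, with arbitrary truth assignments in place of maximally consistent sets.

**Definition 6** (Splitting). Let $\mathcal C=(E,Q,pre)$ be edge-conditioned. For each event $e$, choose a finite set $\Phi(e)$ of formulas, and write each condition at $e$ as a Boolean combination of its members. Taking $\Phi(e)$ to be the set of conditions at $e$ is always possible. We read each $\sigma\subseteq\Phi(e)$ as a truth assignment to $\Phi(e)$.

The standard event model $\mathcal C^\Phi$ has the events $(e,\sigma)$ with $\sigma\subseteq\Phi(e)$, and
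$$pre(e,\sigma)=pre(e)\wedge\bigwedge_{\theta\in\sigma}\theta\wedge\bigwedge_{\theta\in\Phi(e)\setminus\sigma}\neg\theta .$$
It has an $a$-edge from $(e,\sigma)$ to $(f,\tau)$ iff, for some $(e{:}\chi,f{:}\psi)\in Q_a$, $\sigma$ makes $\chi$ true and $\tau$ makes $\psi$ true. If $e$ is the actual event of $\mathcal C$, all the events $(e,\sigma)$ are actual.

**Lemma 1** (Splitting). *For every $\mathcal M$, the models $\mathcal M\otimes\mathcal C$ and $\mathcal M\otimes\mathcal C^\Phi$ are isomorphic. If $\mathcal C$ is pointed, it is update equivalent to $\mathcal C^\Phi$.*

*Proof.* Let $\sigma_{w,e}$ be the set of members of $\Phi(e)$ true at $w$. Then $(e,\sigma)$ is executable at $w$ iff $e$ is executable at $w$ and $\sigma=\sigma_{w,e}$. So $(w,e)\mapsto(w,(e,\sigma_{w,e}))$ is a bijection preserving valuations. Moreover, $\mathcal C$ and $\mathcal C^\Phi$ are applicable at the same worlds, and the bijection matches the actual worlds of the updates. A condition at $e$ holds at $w$ iff $\sigma_{w,e}$ makes it true, so the bijection preserves edges in both directions. ∎

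**Theorem 2** (Equal expressivity). *The following hold over any fixed set of atoms.*

1. *$\mathcal L_{\rm DEL}$ and $\mathcal L_{\rm ECM}$ are equally expressive.*
2. *For every standard $\mathcal E$ over $\mathcal L_{\rm DEL}$ there is an edge-conditioned $\mathcal C$ over $\mathcal L_{\rm ECM}$ with $\mathcal M\otimes\mathcal E\cong\mathcal M\otimes\mathcal C$ for all $\mathcal M$, and conversely.*
3. *If all modalities nested in $\mathcal E$ are pointed, $\mathcal C$ can be chosen of at most three times the size of $\mathcal E$.*

*Proof sketch.* In one direction, attach $\top$ to both ends of every edge. In the other, split. Nested modalities are handled by induction on formulas. ∎

The pointed modalities in item 3 are also the ones for which BBW define their translation.

We now return to attention. The model $\mathcal F(\varphi)$ has $(2^n+1)^{k}$ events, where $k=|K|$. Counting in $\mathcal U$ tells us how many are needed.

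**Theorem 3** (Exact size). *Let $n\ge1$, and let $\varphi$ be a conjunction of literals over $k$ distinct atoms of $P$. Then $\mathcal F(\varphi)$ is update equivalent to $\mathcal H(\varphi)$. With applicability as in Definition 1, the least number of events of a multi-pointed standard event model update equivalent to $\mathcal H(\varphi)$ is*
$$2^{nk}+\sum_{s=0}^{k-1}\binom ks\Bigl(2^{ns}-(2^s-1)^n\Bigr).$$

*Proof sketch.* The equivalence, which is BBW's Theorem 2, holds because $\mathcal F(\varphi)$ is a splitting of $\mathcal H(\varphi)$. Deleting the non-actual events without incoming edges leaves the stated number. For the lower bound, we count belief patterns as in Theorem 1, separately for actual and non-actual events. ∎

For $k=1$ the minimum is $2^n+1$, so $\mathcal F(p)$ is optimal. For two agents and two literals the minimum is $23$, while $\mathcal F(p\wedge q)$ has $25$ events.

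## Concluding Remarks

In a standard update of a state of total ignorance, the event alone determines what the agents come to believe. Source conditions let their beliefs depend on the world as well. This difference accounts for the exponential gap, and counting belief patterns also gives the exact cost of removing the edge conditions from $\mathcal H(\varphi)$.

The argument needs $\mathcal U$ to be an admissible input. It does not apply to classes that exclude $\mathcal U$, such as the models in which agents always know what they attend to. We have not revisited BBW's axiomatization or their logic of general attention.

## Appendix

### A Expressivity

**Proof of Theorem 2.** We use two facts that are immediate from Definitions 1 and 3. Replacing preconditions or edge conditions by equivalent formulas changes neither applicability nor any update. The same is true of replacing every standard edge $(e,f)$ by $(e{:}\top,f{:}\top)$.

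For item 1, we show by induction on formulas that each formula of either language has an equivalent in the other. Atoms, connectives and $B_a$ are immediate. For a formula $[\mathcal D]\psi$, the induction hypothesis lets us replace $\psi$, and all formulas in $\mathcal D$, by equivalents in the other language. There are then three cases.

- If $\mathcal D$ is edge-conditioned, split it, taking $\Phi(e)$ to be the set of conditions at $e$. By Lemma 1, the two modalities are applicable at the same worlds and give isomorphic pointed updates.
- If $\mathcal D$ is standard and pointed, attach $\top$ to both ends of its edges.
- If $\mathcal D=(\mathcal E,E_d)$ is standard and multi-pointed, reduce to the previous case by the validity
$$[(\mathcal E,E_d)]\psi\ \leftrightarrow\ \bigwedge_{e\in E_d}\Bigl(\bigl(\textstyle\bigwedge_{f\in E_d\setminus\{e\}}\neg pre(f)\bigr)\to[(\mathcal E,e)]\psi\Bigr).$$
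If exactly one $e\in E_d$ is executable, both sides reduce to $[(\mathcal E,e)]\psi$. Otherwise both sides are true.

For item 2, translate the formulas of the given event model by item 1. Then attach $\top$ to its edges if it is standard, or split it if it is edge-conditioned.

For item 3, when all nested modalities are pointed, this translation only adds two occurrences of $\top$ to each edge, at every depth of nesting. Each such edge already contributes one to the size of $\mathcal E$, so the size at most triples. ∎

### B Exact Size

**Proof of Theorem 3.** *Equivalence.* Split $\mathcal H(\varphi)$ using $\Phi(S)=\{A_ap:a\in Ag,\ p\in S\}$. A subset of $\Phi(S)$ is a tuple $X$ of subsets of $S$, so we obtain the events, preconditions and actual events of $\mathcal F(\varphi)$, up to the order of conjuncts. The assignment $X$ makes $\alpha_a(S,T)$ true iff $X_a=T$. The assignment $Y$ makes $\alpha_a(T,T)$ true iff $Y_a=T$. So the edges are also those of $\mathcal F(\varphi)$, and Lemma 1 applies.

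*Upper bound.* Call an event $(S,X)$ *secondary* if $S\neq K$ and $X_a=S$ for some $a$. Every edge of $\mathcal F(\varphi)$ ends in an actual or secondary event. Deleting all other events therefore leaves the part of each update reachable from its actual world unchanged, and so preserves update equivalence.

There are $2^{nk}$ actual events. For each $S\ne K$ of size $s$, there are $2^{ns}-(2^s-1)^n$ secondary events $(S,X)$. This gives the stated number.

*Lower bound.* Let $\mathcal E$ be a standard event model update equivalent to $\mathcal H(\varphi)$. For a world $x$, define the tuple $\beta(x)$ by
$$\beta(x)_a=\{p\in K:x\vDash B_a\ell(p)\}.$$
It is invariant under bisimulation. On $\mathcal U\otimes\mathcal E$, the successors of $(w,e)$ do not depend on $w$, so we may write $\beta(e)$ for $\beta(w,e)$.

On $\mathcal U\otimes\mathcal H(\varphi)$ we have
$$\beta(w,S)_a=\{p\in S:A_ap\in w\}.\tag{2}$$
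Indeed, let $T$ be the right-hand side. The $a$-successors of $(w,S)$ are the pairs $(v,T)$ with $v\vDash\ell(T)\wedge\alpha_a(T,T)$. These all satisfy $\ell(p)$ for $p\in T$, and for each $p\in K\setminus T$ one of them falsifies $\ell(p)$.

By (2), the worlds $(w,K)$ realize all $2^{nk}$ values of $\beta$. Each is bisimilar to a world $(w,e)$ with $e$ actual. Hence $\mathcal E$ has at least $2^{nk}$ actual events.

Next, let $(S,X)$ be secondary, say with $X_a=S$. Choose worlds $u,w$ of $\mathcal U$ satisfying $\varphi$ such that
$$u\vDash\alpha_a(K,S),\qquad w\vDash\alpha_b\bigl(K,\ X_b\cup(K\setminus S)\bigr)\quad\text{for all }b\in Ag.$$
By (2), $\beta(w,S)=X$ and $\beta(w,K)\neq X$.

The world $(w,S)$ is an $a$-successor of $(u,K)$. By update equivalence at $u$, it is bisimilar to some world $(w',e)$ of $\mathcal U\otimes\mathcal E$. Thus $\beta(e)=X$. Also $w'=w$, because bisimilar worlds have the same valuation.

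If $e$ were actual, it would be the unique actual event executable at $w$, since $\mathcal E$ is applicable there. Update equivalence at $w$ would then give $\beta(e)=\beta(w,K)\neq X$. So $e$ is not actual.

Finally, a secondary event $(S,X)$ is determined by $X$, since $S=\bigcup_bX_b$. Distinct secondary events therefore yield distinct non-actual events of $\mathcal E$. Adding these to the actual events gives the lower bound. ∎

## References

[Baltag et al., 1998] A. Baltag, L. S. Moss and S. Solecki. The logic of public announcements, common knowledge, and private suspicions. In *Proceedings of TARK*, pages 43–56, 1998.

[Belardinelli and Bolander, 2023] G. Belardinelli and T. Bolander. Attention! Dynamic epistemic logic models of (in)attentive agents. In *Proceedings of AAMAS*, pages 391–399, 2023. Extended version: arXiv:2303.13494.

[Belardinelli, Bolander and Watzl, 2025] G. Belardinelli, T. Bolander and S. Watzl. A logic of general attention using edge-conditioned event models. In *Proceedings of IJCAI*, 2025. Extended version: arXiv:2505.14539.

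[Blackburn et al., 2001] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[Bolander, 2018] T. Bolander. Seeing is believing: Formalising false-belief tasks in dynamic epistemic logic. In *Outstanding Contributions to Logic*, volume 12, pages 207–236. Springer, 2018.

[Bolander et al., 2016] T. Bolander, H. van Ditmarsch, A. Herzig, E. Lorini, P. Pardo and F. Schwarzentruber. Announcements to attentive agents. *Journal of Logic, Language and Information*, 25:1–35, 2016.

[Charrier and Schwarzentruber, 2017] T. Charrier and F. Schwarzentruber. A succinct language for dynamic epistemic logic. In *Proceedings of AAMAS*, 2017.

[Kooi and Renne, 2011a] B. Kooi and B. Renne. Arrow update logic. *The Review of Symbolic Logic*, 4(4):536–559, 2011.

[Kooi and Renne, 2011b] B. Kooi and B. Renne. Generalized arrow update logic. In *Proceedings of TARK*, pages 205–211, 2011.

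[van Ditmarsch et al., 2020] H. van Ditmarsch, W. van der Hoek, B. Kooi and L. B. Kuijer. Arrow update synthesis. *Information and Computation*, 275:104544, 2020.

[van Eijck et al., 2012] J. van Eijck, J. Ruan and T. Sadzik. Action emulation. *Synthese*, 185:131–151, 2012.
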